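\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\usepackage{mathptmx}
\usepackage[text={16cm,24cm}]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}

\title[Draw criteria for percolation games]{Short proofs of the draw criteria for percolation games on rooted Galton-Watson trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short, self-contained proofs of the theorems of Karmakar, Podder, Roy and Sadhukhan on the outcomes of the \emph{bond} and \emph{site percolation games} on a rooted Galton-Watson tree, where traps and targets occur with probabilities $p$ and $q$, $0<p+q<1$. Let the offspring distribution be any law on $\mathbb{N}_{0}$ other than the point mass at $0$, let $G$ be its generating function, and put $g=1-q-(1-p-q)G$. The probabilities of win, loss and draw are determined by the extreme fixed points of $g\circ g$ in $[0,1]$, and a draw has probability $0$ exactly when these fixed points coincide. We derive this from a single recurrence for finite games that cannot be drawn. We then obtain the exact regimes without draws, critical cases included, for the Binomial$(d,\pi)$, Poisson and Negative Binomial distributions and for distributions supported on $\{0,d\}$, where $d\geqslant2$. One application of Jensen's inequality serves for all four classes, and each threshold is found by solving a linear equation.
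\end{abstract}

\subjclass[2020]{05C57, 60J80, 91A46}
\keywords{percolation games; rooted Galton-Watson trees; probability of draw; phase transition; Jensen's inequality}

\maketitle

\section{Introduction}\label{sec:intro}

\subsection{Overview}
In a \emph{percolation game}, two players alternately move a token through a graph that contains randomly placed traps and targets. Such games were introduced on lattices by Holroyd, Marcovici and Martin \cite{HMM}, and the basic question about them is whether optimal play can last forever. For rooted Galton-Watson (GW) trees, Karmakar, Podder, Roy and Sadhukhan \cite{KPRS} answered it with a fixed-point criterion, which they then turned into explicit thresholds for four classes of offspring distributions.

This paper simplifies both steps. For the first, we turn one generation of the tree into targets. The resulting game has only two outcomes, so one number describes it, and the even and odd generations recover the winning probabilities of the two players. For the second, we observe that a positive probability of draw produces a probability density on an interval. In each of the four classes the mean of this density can be found without knowing the interval, and Jensen's inequality gives the threshold.

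\subsection{A formal description of the games}\label{subsec:games}
Throughout, $\chi$ is a probability distribution on $\mathbb{N}_{0}$ with $\chi(0)<1$ and generating function $G$, and $T_{\chi}$ is the GW tree with offspring distribution $\chi$. Its root $\phi$ forms generation $0$. We fix $p,q\geqslant0$ with $0<p+q<1$ and write $s=1-p-q$.

Independent labels, equal to \emph{trap}, \emph{target} and \emph{safe} with probabilities $p$, $q$ and $s$, are placed on the edges of $T_{\chi}$ in the \emph{bond} game and on its vertices in the \emph{site} game. Players $A$ and $B$ see the whole labeled tree. A token starts at $\phi$, and the players, beginning with $A$, alternately move it from its current vertex to a child of that vertex. A move along or onto a target wins at once, and a move along or onto a trap loses at once. Otherwise play continues, and a player with no available move loses. In the site game, we follow the conventions underlying the recurrences in \cite[\S3]{KPRS} and regard $B$ as having moved the token to $\phi$. Thus $A$ wins at once if $\phi$ is a trap, and loses at once if $\phi$ is a target.

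We say that a player \emph{wins the game} if she has a strategy under which every play ends in her favour after finitely many rounds. If neither player has one, the game is a \emph{draw}. The probabilities that $A$ wins and that $B$ wins are denoted by $w$ and $\ell$ in the bond game, and by $\widetilde{w}$ and $\widetilde{\ell}$ in the site game.

\subsection{The main results}\label{subsec:results}
The assumptions of \S\ref{subsec:games} are in force in all the statements below. Put
\begin{equation}\label{eq:g}
g(x)=1-q-sG(x)\quad\text{for }x\in[0,1],\qquad g^{(2)}=g\circ g.
\end{equation}
The function $g$ is continuous and strictly decreasing, with $g(0)\leqslant 1-q$ and $g(1)=p$. Our first theorem contains Theorems 1.1 and 1.2 of \cite{KPRS}.

\begin{theorem}\label{thm:main}
Let $a$ and $b$ be the smallest and the largest fixed point of $g^{(2)}$ in $[0,1]$. Then $a>0$, so that $a$ is also the minimum positive fixed point, and
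\begin{enumerate}[(i)]
\item $p+sw=\widetilde{w}=a$;
\item $q+s\ell=\widetilde{\ell}=1-b=1-g(a)$;
\item the probability of draw is $b-a$ in the site game and $(b-a)/s$ in the bond game. In particular, in either game it is $0$ if and only if $g^{(2)}$ has exactly one fixed point in $[0,1]$.
\end{enumerate}
\end{theorem}

The second collects Theorems 1.3--1.6 of \cite{KPRS}.

\begin{theorem}\label{thm:thresholds}
Let $d\geqslant2$ and $r\geqslant1$ be integers. For each of the following offspring distributions, and in either game, the probability of draw is $0$ if and only if the accompanying inequality holds.
\begin{enumerate}[(i)]
\item Binomial$(d,\pi)$ with $0<\pi\leqslant1$: \quad $s\pi(1-\pi q)^{d-1}\leqslant(d+1)^{d-1}d^{-d}$.
\item Poisson$(\lambda)$ with $\lambda>0$: \quad $s\lambda e^{-\lambda q}\leqslant e$.
\item Negative Binomial$(r,\pi)$ with $0<\pi<1$: \quad $(r-1)^{r+1}s(1-\pi)\pi^{r}\leqslant r^{r}(q+\pi-q\pi)^{r+1}$.
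\item $\chi(d)=\pi=1-\chi(0)$ with $0<\pi<1$: \quad $s\pi\{\pi(1-q)+p(1-\pi)\}^{d-1}\leqslant(d+1)^{d-1}d^{-d}$.
\end{enumerate}
\end{theorem}

The value $\pi=1$, which \cite{KPRS} also admits in (iii), is trivial: the tree is a single vertex, there is no draw, and the inequality reads $0\leqslant r^{r}$.

Theorem 1.7 of \cite{KPRS} comes as a by-product. Let $\mathcal{T}$ be the number of rounds of the bond game when the winner tries to minimize this number and the loser tries to maximize it.

\begin{theorem}\label{thm:duration}
If the probability of draw is $0$ and the derivative of $g^{(2)}$ at $a$ is less than $1$, then $\E[\mathcal{T}]<\infty$.
\end{theorem}

We do not revisit the results of \cite[\S5]{KPRS} on tree automata.

\subsection{A brief review of the literature and of earlier proofs}\label{subsec:literature}
The closest predecessor of Theorem~\ref{thm:main} is Theorem 1 of Holroyd and Martin \cite{HM}, which treats the \emph{normal game} ($p=q=0$). As noted in \cite[\S1]{KPRS2}, the bond game can be rewritten as a normal game on a pruned tree. The proofs in \cite{HM} and \cite{KPRS} declare a draw after $n$ rounds. They therefore deal with three outcomes and two coupled recurrences, and they pass to the limit through a separate compactness result \cite[Proposition 7]{HM}. The proof in \cite{KPRS} also uses multinomial sums over the labels and a lemma on the uniqueness of the fixed point.

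Our proof of Theorem~\ref{thm:main} streamlines this scheme of truncation and monotone iteration, which we owe to \cite{HM}. It has two outcomes and one recurrence, and compactness enters as a direct application of K\H{o}nig's lemma. Truncation at depths of opposite parities is itself a familiar device; Martin uses it to construct mex labelings in the proof of \cite[Proposition 3.3]{Martin}. The transfer of labels from edges to vertices is taken from \cite[\S3.1]{KPRS}.

The larger saving is in Theorem~\ref{thm:thresholds}. For each class in turn, the proof in \cite[\S4]{KPRS} differentiates $g^{(2)}$, locates its point of inflection, evaluates the maximal slope, and solves a second optimization problem to compare that point with $a$. The maximal-slope method is used again in \cite{KPRS2}. Our proof never differentiates $g^{(2)}$ and solves no optimization problem.

For $p=q=0$, several of these thresholds appear in \cite{HM,Martin}, and the Poisson threshold $e$ goes back to Karp and Sipser \cite{KS}. The constant $r^{r}/(r-1)^{r+1}$ in (iii) is the uniqueness threshold of the hard-core model on the $r$-ary tree \cite{Kelly}. In one-dimensional dynamics, orbits of period two are commonly excluded by means of the Schwarzian derivative \cite{Singer}, or by comparison with a linear fractional involution \cite{Cull}. We need neither theory, although the symmetric product in \eqref{eq:product} is related to the second, its level curves being graphs of such involutions. We are not aware of an earlier appearance of the averaging argument of Lemma~\ref{lem:jensen}.

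\subsection{Organization}
Theorem~\ref{thm:main} is proved in \S\ref{sec:games}, Theorem~\ref{thm:thresholds} in \S\ref{sec:classes}, and Theorem~\ref{thm:duration} in \S\ref{sec:duration}. None of the results cited above is used in the proofs.

\section{The two percolation games on the rooted Galton-Watson tree}\label{sec:games}

\subsection{A single recurrence relation}
Let $\Gamma_{n}$ be the site game played after every vertex of generation $n$ has been relabeled a target. It ends within $n$ rounds, so one of the players wins it. Let $x_{n}$ be the probability that $A$ does, so that $x_{0}=0$. Now $A$ loses $\Gamma_{n+1}$ exactly when $\phi$ is a target, or $\phi$ is safe and the first player wins $\Gamma_{n}$ on the subtree rooted at every child of $\phi$. Given their number, these labeled subtrees are independent copies of the whole. Hence $1-x_{n+1}=q+sG(x_{n})$, that is,
\begin{equation}\label{eq:rec}
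x_{0}=0,\qquad x_{n+1}=g(x_{n}).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof_main}
The token enters even generations on the moves of $B$. So $A$ wins $\Gamma_{2n}$ if and only if she has a winning strategy in the original site game under which the token never reaches generation $2n$. The same holds for $B$, with $2n+1$ in place of $2n$.

Every winning strategy keeps the token away from some generation. Indeed, the vertices that can be visited under it form a locally finite tree with no infinite path, and such a tree is finite by K\H{o}nig's lemma. The events just described therefore increase with $n$ to the events that $A$, respectively $B$, wins the site game, and
\begin{equation}\label{eq:limits}
x_{2n}\uparrow\widetilde{w},\qquad x_{2n+1}\downarrow1-\widetilde{\ell}.
\end{equation}

By \eqref{eq:rec} and continuity, $g$ interchanges these two limits, so both are fixed points of $g^{(2)}$. Any fixed point $x$ of $g^{(2)}$ lies in the range of $g$, whence $x_{0}\leqslant x\leqslant x_{1}$. Applying the increasing map $g^{(2)}$ repeatedly gives $x_{2n}\leqslant x\leqslant x_{2n+1}$ for all $n$. Thus
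\begin{equation}\label{eq:swap}
\widetilde{w}=a=g(b),\qquad1-\widetilde{\ell}=b=g(a).
\end{equation}
If $a$ were $0$, then $g(b)=0$ would force $b=1$ and $p=0$, and $g(a)=1$ would force $q=0$. Since $p+q>0$, we have $a>0$.

Finally, if we move the label of each edge to its endpoint farther from the root and declare $\phi$ safe, the bond game becomes the site game conditioned on $\phi$ being safe. Hence $\widetilde{w}=p+sw$ and $\widetilde{\ell}=q+s\ell$. This proves (i) and (ii), and (iii) follows because $s(1-w-\ell)=1-\widetilde{w}-\widetilde{\ell}=b-a$. \qed

\begin{remark}
Suppose that $a=b$. Then $x_{n}\to a=g(a)$, and $0<a<1$ since $g(1)<1$. As $g$ is injective and $x_{0}\neq a$, no $x_{n}$ equals $a$. So \eqref{eq:rec} gives
\begin{equation}\label{eq:ratio}
sG'(a)=|g'(a)|=\lim_{n\to\infty}\frac{|x_{n+1}-a|}{|x_{n}-a|}\leqslant1,
\end{equation}
where the inequality holds because $|x_{n}-a|\to0$.
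\end{remark}

\section{When $\chi$ belongs to one of the four classes}\label{sec:classes}

\subsection{An argument common to all four classes}
Up to an additive constant, each generating function in Theorem~\ref{thm:thresholds} is a power or an exponential of an affine function. It therefore satisfies
\begin{equation}\label{eq:ode}
G(x)=c+L(x)G'(x)
\end{equation}
for a constant $c$ and an affine function $L$. With $K=1-q-sc$, this reads
\begin{equation}\label{eq:ode_g}
g(x)=K+L(x)g'(x).
\end{equation}

\begin{lemma}\label{lem:jensen}
Suppose that $G$ extends smoothly to an open interval $J\supset(0,1]$ on which \eqref{eq:ode} holds, $L$ and $G'$ are positive, $G'$ is increasing, and $1/G'$ is strictly convex. Suppose also that $L$ has slope greater than $-1$, and that the solution $z$ of the linear equation
\begin{equation}\label{eq:z}
z+L(z)=K
\end{equation}
lies in $J$. Then the probability of draw is $0$ if and only if $sG'(z)\leqslant1$.
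\end{lemma}

\begin{proof}
Suppose that the probability of draw is positive, so that $a<b$. By \eqref{eq:swap}, $g(a)-g(b)=b-a$. Hence $-g'/(b-a)=sG'/(b-a)$ is a probability density on $(a,b)$. Let $X$ have this density. By \eqref{eq:ode_g},
\begin{equation}\label{eq:product}
\frac{d}{dx}\Big[(x-K)\big(g(x)-K\big)\Big]=\big(x+L(x)-K\big)\,g'(x).
\end{equation}
The product in square brackets equals $(a-K)(b-K)$ at both $a$ and $b$. Integrating over $(a,b)$ therefore gives
\begin{equation}\label{eq:mean}
\E[X+L(X)]=K.
\end{equation}
Since $L$ is affine, this says that $\E[X]=z$. As $X$ is not constant and $1/G'$ is strictly convex, Jensen's inequality yields
\[
\frac{1}{sG'(z)}<\E\left[\frac{1}{sG'(X)}\right]=\int_{a}^{b}\frac{dx}{b-a}=1.
\]

Conversely, suppose that $a=b$. Then \eqref{eq:ode_g} at $x=a$ and \eqref{eq:ratio} give
\[
z+L(z)=K=a+L(a)\,sG'(a)\leqslant a+L(a).
\]
Since $x+L(x)$ is strictly increasing, $z\leqslant a$. Hence $sG'(z)\leqslant sG'(a)\leqslant1$.
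\end{proof}

\subsection{Proof of Theorem~\ref{thm:thresholds}}
Assume first that $r\geqslant2$. The table expresses each $G$ through an affine function $y=y(x)$. Applying $y$ to \eqref{eq:z} gives $y(z)+y'L(z)=y(K)$, from which the last row follows.

\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|cccc}
 & Binomial & Poisson & Negative Binomial & Support $\{0,d\}$\\
\hline
$y$ & $1-\pi+\pi x$ & $\lambda(x-1)$ & $1-(1-\pi)x$ & $x$\\
$G$ & $y^{d}$ & $e^{y}$ & $\pi^{r}y^{-r}$ & $1-\pi+\pi y^{d}$\\
$G'$ & $d\pi y^{d-1}$ & $\lambda e^{y}$ & $r(1-\pi)\pi^{r}y^{-r-1}$ & $d\pi y^{d-1}$\\
$c$ & $0$ & $0$ & $0$ & $1-\pi$\\
$L$ & $y/(d\pi)$ & $1/\lambda$ & $y/\{r(1-\pi)\}$ & $y/d$\\
$y(K)$ & $1-\pi q$ & $-\lambda q$ & $q+\pi-q\pi$ & $\pi(1-q)+p(1-\pi)$\\
$y(z)$ & $\frac{d}{d+1}\,y(K)$ & $y(K)-1$ & $\frac{r}{r-1}\,y(K)$ & $\frac{d}{d+1}\,y(K)$
\end{tabular}
\end{center}
\medskip

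Take $J=\{x\in\mathbb{R}:L(x)>0\}$, which is $\mathbb{R}$ in the Poisson case and $\{y>0\}$ in the others. It contains $(0,1]$ and, by the last two rows, $z$. The slopes of $L$ are $1/d$, $0$, $-1/r$ and $1/d$. The functions $1/G'$ are positive multiples of $y^{1-d}$, $e^{-y}$, $y^{r+1}$ and $y^{1-d}$, each of which is positive, decreasing and strictly convex as a function of $x\in J$. So Lemma~\ref{lem:jensen} applies. The values of $sG'(z)$ are, in order,
\begin{gather*}
\frac{d^{d}\,s\pi(1-\pi q)^{d-1}}{(d+1)^{d-1}},\qquad s\lambda e^{-\lambda q-1},\\
\frac{(r-1)^{r+1}s(1-\pi)\pi^{r}}{r^{r}(q+\pi-q\pi)^{r+1}},\qquad\frac{d^{d}\,s\pi\{\pi(1-q)+p(1-\pi)\}^{d-1}}{(d+1)^{d-1}},
\end{gather*}
and the inequalities (i)--(iv) say precisely that these are at most $1$.

It remains to treat the geometric case $r=1$, in which the inequality in (iii) always holds. Here \eqref{eq:ode} is satisfied with $c=0$ and $L(x)=(1-\pi)^{-1}-x$, so $x+L(x)>1\geqslant K$ for every $x$. This rules out \eqref{eq:mean}, which was derived from $a<b$ using only \eqref{eq:swap} and \eqref{eq:ode}. Hence $a=b$. \qed

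\section{The expected duration of the bond percolation game}\label{sec:duration}

\begin{proof}[Proof of Theorem~\ref{thm:duration}]
Since $g(a)=a$, the hypothesis says that $g'(a)^{2}<1$. By \eqref{eq:ratio} and the ratio test, $\sum_{n}|x_{n}-a|<\infty$. By \S\ref{subsec:proof_main}, outside an event of probability $x_{2n+1}-x_{2n}$, one of the players can win the site game without letting the token reach generation $2n+1$. Conditioning on $\phi$ being safe gives
\[
\Prob[\mathcal{T}>2n+1]\leqslant\frac{x_{2n+1}-x_{2n}}{s}.
\]
The right side is summable, so $\E[\mathcal{T}]<\infty$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Cull}
P.~Cull, Population models: stability in one dimension, \emph{Bull. Math. Biol.} 69 (2007), 989--1017.

\bibitem{HMM}
A.~E. Holroyd, I.~Marcovici and J.~B. Martin, Percolation games, probabilistic cellular automata, and the hard-core model, \emph{Probab. Theory Related Fields} 174 (2019), 1187--1217.

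\bibitem{HM}
A.~E. Holroyd and J.~B. Martin, Galton-Watson games, \emph{Random Structures Algorithms} 59 (2021), 495--521. Numbering as in arXiv:1904.04150.

\bibitem{KPRS}
S.~Karmakar, M.~Podder, S.~Roy and S.~Sadhukhan, Phase transition in percolation games on rooted Galton-Watson trees, arXiv:2303.11402 (2023).

\bibitem{KPRS2}
S.~Karmakar, M.~Podder, S.~Roy and S.~Sadhukhan, Percolation games on rooted, edge-weighted random trees, arXiv:2406.00831 (2024).

\bibitem{KS}
R.~M. Karp and M.~Sipser, Maximum matchings in sparse random graphs, in \emph{22nd Annual Symposium on Foundations of Computer Science}, IEEE, 1981, 364--375.

\bibitem{Kelly}
F.~P. Kelly, Stochastic models of computer communication systems, \emph{J. Roy. Statist. Soc. Ser. B} 47 (1985), 379--395.

\bibitem{Martin}
J.~B. Martin, Extended Sprague-Grundy theory for locally finite games, and applications to random game-trees, arXiv:2107.08428 (2021).

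\bibitem{Singer}
D.~Singer, Stable orbits and bifurcation of maps of the interval, \emph{SIAM J. Appl. Math.} 35 (1978), 260--267.

\end{thebibliography}

\end{document}
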